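\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{asum}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Tight Mean--Variance Bound on Nonnegative Bonuses for Phantom Demand Response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a demand response aggregator (DRA) may have to pay in the contract model of Ghavidel Dobakhshari and Gupta. A customer exerts hidden effort and then manipulates her measured load reduction, both at quadratic cost. She receives a profit share and a nonnegative bonus. Her true reduction has mean equal to her effort and variance $\sigma^2$. For a given share and target effort, we find the exact worst case, over all such distributions, of the least expected bonus that induces the target. One convex quadratic bonus achieves this value for every distribution. Two explicit examples show that no bonus does better in the worst case, even if the DRA knows the distribution and lets customers compete. Additive noise reaches the worst case if and only if $\sigma$ is at least an explicit threshold, and it always reaches at least $7/8$ of it. For a single customer whose additive noise is known only through its mean and variance, a quadratic bonus has the best profit guarantee among deterministic bonuses for every $\sigma$. As the number of customers grows, the worst-case cost of a total reduction $\Gamma>1$ tends to $\sigma(\Gamma-1)$, whereas it would tend to zero if fines were allowed.
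\end{abstract}

\section{Introduction}
In incentive-based demand response (DR), a customer is paid for the gap between her base load and her consumption during an event. She can widen this gap by curtailing, or by raising the base load beforehand. Ghavidel Dobakhshari and Gupta~\cite{gg} model this phantom DR as moral hazard followed by adverse selection. In their contract, a demand response aggregator (DRA) pays a share of its profit and a bonus on the measured reduction. They require the bonus to be nonnegative and concave, derive implicit conditions for the best one, and optimize a linear family and a Cournot family. The noise in their model is specified by its mean and variance, and its shape is left free.

In this paper, we ask how far these contracts can be improved. We keep the ban on negative bonuses and remove every other restriction on their form. We then look for the best bound on the payment that follows from the mean and the variance.

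The model belongs to the literature on costly falsification~\cite{lw,mr}. Crocker and Slemrod~\cite{cs} show that inducing effort requires tolerating some falsification. Lauzier~\cite{lau} studies when optimal contracts are free of manipulation. Beyer, Guttman and Marinovic~\cite{bgm} find that optimal pay is convex in the report when a manager privately knows his productivity. Without falsification, Oyer~\cite{oyer} and Jiang~\cite{jiang} study limited liability under additive noise. For DR, Muthirayan et al.~\cite{mut} prove a lower bound on cost for self-reported baselines with linear rewards and penalties. These works analyze a given distribution.

Closer to our question is the literature on robust contracts. Linear contracts are optimal in the worst case when the available actions are uncertain~\cite{car}, when only mean outcomes are known~\cite{drt,zuo}, and under some other forms of uncertainty~\cite{yk}. Carroll and Meng~\cite{cm} treat additive shocks that the agent sees before acting. The closest work is that of Li and Kirshner~\cite{lk}. In their model both parties know only a mean and a variance, both evaluate the worst case, and the best distribution-free contract is linear or quadratic. Matching a quadratic payment to two known moments is thus an existing idea; see also~\cite{carr} for selling mechanisms. These robust models have no falsification, and their principal does not know the distribution. A lower bound for the model of~\cite{gg} must hold against a DRA that does know it.

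Our main contribution is such a bound, with a contract that attains it. Let the effort cost be $a^2/2$, let a falsification of size $d$ cost $\beta d^2/2$, and let the true reduction have mean $a$ and variance $\sigma^2$. To obtain $z>0$ units of effort beyond what the share induces, the DRA needs an expected bonus of exactly
\begin{equation}\label{eq:C}
C(z)=\min_{0<\kappa\le1}c(z,\kappa),\qquad
c(z,\kappa)=\frac{z^2}{2\kappa}+\frac{\kappa\sigma^2}{2}+\frac{z^2+\kappa^2\sigma^2}{2\beta},
\end{equation}
in the worst case (Theorems~\ref{th:quad}--\ref{th:two}). The worst case changes form at
\[
z_c=\sigma\sqrt{1+2/\beta}.
\]
For $z\le z_c$, it is given by additive noise with a scaled Beta law. For $z\ge z_c$, it is given by two-point distributions whose shape depends on the effort. The threshold is sharp. For $z>z_c$, the cost under additive noise is bounded away from $C(z)$, although its supremum is at least $\frac78C(z)$ (Theorem~\ref{th:add}). We do not determine that supremum exactly. If a single customer has additive noise of unknown law, then $C$ again gives the exact profit guarantee, on both sides of the threshold (Theorem~\ref{th:free}). All incentive constraints in these results are global.

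Section~\ref{sec:prob} states the problem and Section~\ref{sec:str} gives the contract. Section~\ref{sec:opt} contains the lower bounds and their consequences for many customers. Section~\ref{sec:ill} gives numerical examples, and Section~\ref{sec:con} concludes.

\paragraph*{Notation} $\E$ denotes expectation and $t_+=\max\{t,0\}$. The set of probability laws on $\mathbb R$ with mean $0$ and variance $\sigma^2$ is $\mathcal F$. Laws may have atoms.

\section{Problem Statement}\label{sec:prob}
\subsection{Timeline}
The DRA offers contracts to $N$ customers. Customer $i$ chooses an effort $a_i\ge0$. She privately observes her true reduction $x_i$, drawn from a law $f(\cdot|a_i)$. By shifting her base load, she then produces any report $R_i\in\mathbb R$. She observes nothing about the other customers.

\begin{asum}\label{as:tech}
Given the efforts, the reductions are independent. The law $f(\cdot|a)$ has mean $a$ and variance $\sigma^2>0$.
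\end{asum}
We call such a family $f$ a \emph{technology}. It is \emph{additive} if $x=a+e$, where the law $F\in\mathcal F$ of $e$ does not depend on $a$. The model of~\cite{gg} starts from a general $f$ and specializes to the additive case in its Assumption~2. We treat both cases.

\subsection{Utility Functions}
All parties are risk neutral. With a share $\alpha_i$ and a bonus $B_i=B_i(R_1,\dots,R_N)$, the utilities of customer $i$ and of the DRA are
\[
V_i=\alpha_ix_i+B_i-\frac{a_i^2}{2}-\frac\beta2(R_i-x_i)^2,\qquad
\Pi=\sum_{i=1}^N\big[(1-\alpha_i)x_i-B_i\big],
\]
where $\beta>0$. The effort cost $a_i^2/2$ is the one used in the derivations of~\cite{gg}.

\begin{asum}\label{as:con}
The shares satisfy $\alpha_i\ge0$ and $\sum_i\alpha_i<1$. Each $B_i$ is a nonnegative Borel function.
\end{asum}
These are Assumptions~4 and~5 of~\cite{gg} without the smoothness and concavity requirements. From now on, a bonus is nonnegative unless we say otherwise.

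\subsection{Problem Formulation}
Fix one customer and the strategies of the others. Averaging over their reports leaves her with a nonnegative bonus $B$ that depends on her own report alone. A lower bound that holds for every such $B$ under a given technology therefore holds for each customer in every equilibrium of every joint contract.

Drop the index, and measure all quantities from the share:
\[
z=a-\alpha,\qquad X=x-\alpha,\qquad r=R-\alpha,\qquad v=1-\alpha .
\]
We call $z$ the \emph{net effort} and regard $B$ as a function of $r$. The customer's expected utility, and her contribution to $\E\Pi$, are
\[
\frac{\alpha^2}{2}+\E\Big[B(r)-\frac\beta2(r-X)^2\Big]-\frac{z^2}{2}
\qquad\text{and}\qquad \alpha(1-\alpha)+vz-\E B .
\]
We call $vz-\E B$ the \emph{gain} from the bonus. Define
\begin{equation}\label{eq:U}
U(x)=\sup_{r\in\mathbb R}\Big\{B(r)-\frac\beta2(r-x)^2\Big\}\ \ge\ B(x)\ \ge\ 0 .
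\end{equation}
A \emph{best response} consists of a net effort that maximizes $\E[U(X)\,|\,b]-b^2/2$ over net efforts $b\ge-\alpha$, and a measurable report $r(X)$ that attains~\eqref{eq:U} almost surely. In an equilibrium, every customer plays a best response. Individual rationality holds automatically, because $b=0$ is available and $U\ge0$. Lower bounds are trivial when $\E B=\infty$, so we always take $\E B$ to be finite.

For a given share, let $\mathcal C_f(z)$ be the infimum of $\E B$ over all bonuses and all best responses with net effort $z$ under the technology $f$. We write $\mathcal C_F(z)$ in the additive case. In the first problem the DRA knows the technology, as in~\cite{gg}:
\[
\mathcal P_1:\qquad\text{find }\ \sup_f\ \mathcal C_f(z)\ \text{ for } z>0 .
\]
In the second problem there is one customer with additive noise, and only she knows its law. A bonus \emph{guarantees} $\gamma$ if, for every $F\in\mathcal F$, she has a best response with gain at least $\gamma$:
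\[
\mathcal P_2:\qquad\text{find the largest $\gamma$ that some bonus guarantees.}
\]

\section{Structure of the Proposed Contract}\label{sec:str}
\subsection{Some Natural Contracts}
\begin{example}\label{ex:fine}
Let $\alpha=0$, and suppose that fines are allowed. A linear bonus with slope $z>0$ induces the effort $z$ and the falsification $z/\beta$. Its intercept can be set to leave the customer no surplus. The expected payment is then $(1+1/\beta)z^2/2$, whatever the noise. This bonus is negative for low reports. The Cournot bonus of~\cite{gg} also takes negative values.
\end{example}
\begin{example}
A bonus that is nonnegative and concave on all of $\mathbb R$ is constant. It induces $a_i=\alpha_i$. With such bonuses, $\E\Pi\le\sum_i\alpha_i(1-\alpha_i)<1$ for every $N$.
\end{example}

To go beyond these examples we use the following envelope relations. They are standard in models of falsification~\cite{mr,cs}, and we need them without any smoothness of $B$. For a best response, write
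\[
p=p(X)=\beta\,(r(X)-X).
\]

\begin{lem}\label{lem:env}
\begin{enumerate}
\item[(i)] For every best response, almost surely,
\begin{equation}\label{eq:env}
B(r(X))=U(X)+\frac{p^2}{2\beta},\qquad U(X+t)\ge U(X)+pt-\frac{\beta t^2}{2}\quad\text{for all }t\in\mathbb R .
\end{equation}
\item[(ii)] If the technology is additive and the net effort is $b>0$, then $\E p=b$.
\item[(iii)] Every nonnegative convex $C^1$ function $U$ arises from some bonus through~\eqref{eq:U}. Under that bonus, the unique optimal report at $x$ is $x+U'(x)/\beta$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix.\end{proof}

\subsection{Proposed Contract Structure}
For $z>0$ and $0<\kappa\le1$, consider the bonus
\begin{equation}\label{eq:B}
B(r)=\frac{\kappa\beta}{2(\kappa+\beta)}\,(r-k)^2,\qquad k=z-\frac z\kappa .
\end{equation}

\begin{thm}\label{th:quad}
Under every technology, the net effort $z$ and the report $r(X)=X+\kappa(X-k)/\beta$ form a best response to~\eqref{eq:B}, and $\E B=c(z,\kappa)$. The best response is unique if $\kappa<1$. In particular, $\mathcal C_f(z)\le C(z)$ for every $f$.
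\end{thm}
\begin{proof}See Appendix.\end{proof}

The function $c(z,\kappa)$ is convex in $\kappa$. For $z\le z_c$, the minimizer in~\eqref{eq:C} is the positive root of
\begin{equation}\label{eq:foc}
z^2=\kappa^2\sigma^2\,(1+2\kappa/\beta).
\end{equation}
For $z\ge z_c$, the minimizer is $\kappa=1$, and
\begin{equation}\label{eq:Clow}
C(z)=\tfrac12(1+1/\beta)(z^2+\sigma^2).
\end{equation}
We set $C(0)=0$. The first two terms of $c$ add up to at least $\sigma z$. With the choice $\kappa=z/\sigma$, this gives
\begin{equation}\label{eq:small}
C(z)\ge\sigma z\ \ \text{for all } z\ge0,\qquad C(z)\le\sigma z+z^2/\beta\ \ \text{for } 0\le z\le\sigma .
\end{equation}

\begin{remark}
At $\kappa=1$ the customer is indifferent among all efforts. Taking $\kappa$ slightly below $1$ removes the tie at an arbitrarily small cost.
\end{remark}

\section{Optimality of the Contract}\label{sec:opt}
\subsection{Two Impossibility Results}
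We first treat noise that is large relative to the target.

\begin{thm}\label{th:beta}
Let $0<z\le z_c$ and let $\kappa$ solve~\eqref{eq:foc}. Put $L=\beta/\kappa$ and $w=z(1/\kappa+1/\beta)$. Let $F_z$ be the law of $e=T-z/\kappa$, where
\[
\Pr(T>t)=\Big(1-\frac{t}{wL}\Big)^{L},\qquad 0\le t\le wL .
\]
Then $F_z\in\mathcal F$. Under this additive noise, every bonus and every best response with net effort $b$ satisfy
\begin{equation}\label{eq:lb}
\E B\ \ge\ C(z)+w\,(b-z).
\end{equation}
If $b>0$, then $\E[(p-\kappa T)^2]/(2\beta)$ may be added to the right side. In particular, $\mathcal C_{F_z}(z)=C(z)$.

Further, let $F_0\in\mathcal F$ be the law of $T-\sigma$, where $T$ is exponential with mean $\sigma$. Under $F_0$, every bonus and every best response satisfy $\E B\ge\sigma b$.
\end{thm}
\begin{proof}See Appendix.\end{proof}

For small noise, the hard case is an all-or-nothing technology. At a net effort $b>0$, let
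\begin{equation}\label{eq:two}
X=\begin{cases}y(b)=b+\sigma^2/b&\text{with probability }\pi(b)=b^2/(b^2+\sigma^2),\\ 0&\text{otherwise.}\end{cases}
\end{equation}
This law has mean $b$ and variance $\sigma^2$. At $b\le0$, take any law with mean $b$ and variance $\sigma^2$.

\begin{thm}\label{th:two}
For the technology~\eqref{eq:two}, $\mathcal C_f(z)=C(z)$ for every $z\ge z_c$. Consequently, the solution of $\mathcal P_1$ is
\[
\max_f\ \mathcal C_f(z)=C(z)\qquad\text{for all } z,\beta,\sigma>0 .
\]
\end{thm}
\begin{proof}See Appendix.\end{proof}

\begin{remark}
The two bounds have different sources. Theorem~\ref{th:beta} uses only small changes of effort. Theorem~\ref{th:two} also uses a jump to the net effort $\sigma^2/z$, which produces the same two outcomes with different probabilities.
\end{remark}

\subsection{The Threshold for Additive Noise}
The next result shows that Theorem~\ref{th:beta} cannot be extended beyond $z_c$ by any noise law, or by any sequence of noise laws.

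\begin{thm}\label{th:add}
If $z>z_c$, then
\[
\frac78\,C(z)\ \le\ C(z)-\frac{\sigma^2}{2\beta}\ \le\ \sup_{F\in\mathcal F}\mathcal C_F(z)\ <\ C(z).
\]
The lower bound holds for a centered and scaled geometric law.
\end{thm}
\begin{proof}See Appendix.\end{proof}

\subsection{Contract Design Without Knowledge of the Noise}
The saving in Theorem~\ref{th:add} comes from adapting the bonus to $F$. We now turn to $\mathcal P_2$, where this is not possible. For a fixed $\kappa$, the gain $vz-c(z,\kappa)$ is largest at $z=v\kappa\beta/(\kappa+\beta)$. Hence
\begin{equation}\label{eq:G}
G(v):=\max_{z\ge0}\{vz-C(z)\}
=\max_{0\le\kappa\le1}\Big\{\frac{v^2\kappa\beta}{2(\kappa+\beta)}-\frac{\sigma^2\kappa(\kappa+\beta)}{2\beta}\Big\}.
\end{equation}
The last expression is concave in $\kappa$. With $v_c=(1+1/\beta)z_c$, there are three cases.
\begin{itemize}
\item If $v\le\sigma$, then $\kappa=0$ and $G(v)=0$. We interpret $\kappa=0$ as the zero bonus.
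\item If $\sigma<v\le v_c$, then $\kappa$ solves $v^2=\sigma^2(1+\kappa/\beta)^2(1+2\kappa/\beta)$, and $G(v)>0$. The maximizing $z$ satisfies~\eqref{eq:foc}, and the slope $w$ in Theorem~\ref{th:beta} equals $v$.
\item If $v\ge v_c$, then $\kappa=1$ and $G(v)=\frac{v^2\beta}{2(1+\beta)}-\frac{\sigma^2(1+\beta)}{2\beta}$.
\end{itemize}

\begin{thm}\label{th:free}
For all $\beta,\sigma>0$ and every share $\alpha\in[0,1)$, the solution of $\mathcal P_2$ is $G(v)$. It is attained by~\eqref{eq:B} with the maximizers in~\eqref{eq:G}. The value is the same if the guarantee is required only for laws with a density.
\end{thm}
\begin{proof}See Appendix.\end{proof}

One could weaken the concavity assumption of~\cite{gg} by imposing it only on the reports that occur. Even this restriction is costly.

\begin{cor}\label{cor:conc}
Let $\sigma<v\le v_c$, let $(z,\kappa)$ be the maximizers in~\eqref{eq:G}, and let the noise law be $F_z$. Suppose that a differentiable bonus is concave on an interval that contains the customer's reports. Then its gain is at most
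\[
\frac{\beta+2\kappa}{2(\beta+\kappa)}\,G(v).
\]
The factor is less than $1$, and it tends to $1/2$ as $\sigma\uparrow v$.
\end{cor}
\begin{proof}See Appendix.\end{proof}

\subsection{Contracts with Many Customers}
We return to the two scenarios of~\cite{gg}. In the lower bounds below, the DRA knows the noise law and chooses any shares and joint bonuses allowed by Assumption~\ref{as:con}.

\subsubsection{Unspecified load reduction}
Here the DRA maximizes $\E\Pi$.
\begin{cor}\label{cor:uns}
With zero shares and identical bonuses~\eqref{eq:B}, the DRA can obtain $\E\Pi=NG(1)$ under every technology. If $v_c\ge1$, there is an additive noise law under which every contract yields $\E\Pi<NG(1)+1$ in every equilibrium, for every $N$.
\end{cor}
\begin{proof}See Appendix.\end{proof}
Thus the worst-case profit grows linearly in $N$ if $\sigma<1$. It stays below $1$ if $\sigma\ge1$. This threshold does not depend on $\beta$.

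\subsubsection{Specified load reduction}
Here the DRA needs an expected total reduction of at least $\Gamma$.
\begin{cor}\label{cor:spec}
Let $\Gamma>1$, $N\ge(\Gamma-1)/z_c$ and $z=(\Gamma-1)/N$. Under the noise $F_z$, every contract that meets the target in equilibrium has expected total payment at least $NC(z)$. Conversely, bonuses of the form~\eqref{eq:B} meet the target under every technology, with expected total payment arbitrarily close to $NC(z)+\Gamma/N$. Both bounds tend to $\sigma(\Gamma-1)$ as $N\to\infty$.
\end{cor}
\begin{proof}See Appendix.\end{proof}

\subsection{Extensions}
\subsubsection{An upper bound on the variance}
Under additive noise, the variance enters the customer's objective for~\eqref{eq:B} only as a constant, and $c(z,\kappa)$ increases with the variance. Theorem~\ref{th:free} therefore remains true if $\sigma^2$ is only an upper bound.

\subsubsection{Other effort costs}
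The result for large noise does not need a quadratic effort cost.
\begin{pro}\label{pro:h}
Let $\alpha=0$. Let the effort cost $h$ be differentiable, with $h(0)=0$ and with $h(a)-\eta a^2/2$ convex for some $\eta>0$. Fix $a>0$ with $z:=h'(a)>0$, and let $\kappa$ be the positive root of~\eqref{eq:foc}. If $\kappa\le\eta$, then the worst case over all technologies of the least expected bonus that induces $a$ is $c(z,\kappa)$. Additive noise attains it.
\end{pro}
\begin{proof}See Appendix.\end{proof}

\section{Illustration and Discussion}\label{sec:ill}
Let $\beta=1$ and $\alpha=0$. The condition $\sigma<1\le v_c$ then reads $1/12\le\sigma^2<1$. Table~\ref{tab} lists three cases. In each row, the bonus earns $G(1)$ under every technology. No bonus earns more when the noise is $T-\E T$. The last column is the bound of Corollary~\ref{cor:conc} for that noise.

\begin{table}[h]
\centering
\caption{Optimal bonuses and least favorable noise for $\beta=1$ and $\alpha=0$}\label{tab}
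\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccccccc}
\hline
$\sigma^2$&$\kappa$&Effort&Bonus&Law of $T$&$G(1)$&Concave bonuses\\ \hline
$1/12$&$1$&$1/2$&$R^2/4$&uniform on $[0,1]$&$1/6$&$\le1/8$\\
$2/9$&$1/2$&$1/3$&$(R+1/3)^2/6$&$2\,\mathrm{Beta}(1,2)$&$1/12$&$\le1/18$\\
$27/80$&$1/3$&$1/4$&$(R+1/2)^2/8$&$3\,\mathrm{Beta}(1,3)$&$1/20$&$\le1/32$\\ \hline
\end{tabular}
\end{table}

If fines were allowed, Example~\ref{ex:fine} would give a profit of $1/4$ in every row. The ban on fines matters more when there are many customers. With fines, a total reduction $\Gamma$ can be bought for $(1+1/\beta)\Gamma^2/(2N)$, which tends to zero. Without fines, the worst-case price of each unit bought through bonuses stays at or above $\sigma$, however many customers are recruited.

Under~\eqref{eq:B}, the customer over-reports when $X>k$ and under-reports when $X<k$. The possibility of both behaviors was noted in~\cite{gg}. For a concave bonus, under-reporting occurs at high reductions, while here it occurs at low ones. It does not occur under the least favorable laws of Theorems~\ref{th:beta} and~\ref{th:two}, where $X\ge k$.

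\section{Conclusion and Future Directions}\label{sec:con}
For the model of~\cite{gg} with quadratic costs, we found the best bound on the expected nonnegative bonus that the mean and variance of the load reduction can give. A convex quadratic bonus attains it. Additive noise is a worst case exactly when $z\le z_c$.

Two questions remain. The first is the exact value of $\sup_F\mathcal C_F(z)$ for $z>z_c$, which Theorem~\ref{th:add} locates within a factor of $7/8$. The second is whether randomizing the bonus can improve the guarantee of Theorem~\ref{th:free} when $v>v_c$.

\appendices
\section{}

\noindent\textbf{Proof of Lemma~\ref{lem:env}}
\begin{proof}
(i) The identity says that $r(X)$ attains~\eqref{eq:U}. Using the same report at $X+t$ gives
\[
U(X+t)\ge B(r(X))-\frac\beta2\Big(\frac p\beta-t\Big)^2=U(X)+pt-\frac{\beta t^2}2 .
\]

(ii) Since $\E B<\infty$, both $\E U(X)$ and $\E p^2$ are finite. For $|t|<b$, the net effort $b+t$ is available and produces $X+t$. Hence
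\[
t\,\E p-\beta t^2/2\le\E U(X+t)-\E U(X)\le bt+t^2/2 .
\]
Divide by $t$ and let $t\to0$ from each side.

(iii) The map $u\mapsto u+U'(u)/\beta$ is a continuous increasing bijection of $\mathbb R$. Define
\[
B\big(u+U'(u)/\beta\big)=U(u)+U'(u)^2/(2\beta)\ge0 .
\]
At the true value $x$, this report yields $U(u)+U'(u)(x-u)-\beta(x-u)^2/2$. By convexity this is at most $U(x)$, with equality exactly when $u=x$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:quad}}
\begin{proof}
The construction in Lemma~\ref{lem:env}(iii), applied to $U(x)=\kappa(x-k)^2/2$, gives~\eqref{eq:B} and the stated report. At the net effort $b$, the customer's objective is
\[
\frac\kappa2\big[(b-k)^2+\sigma^2\big]-\frac{b^2}2 .
\]
Its derivative is $(1-\kappa)(z-b)$. So $z$ is optimal, and uniquely so if $\kappa<1$. Finally, $\E(X-k)^2=z^2/\kappa^2+\sigma^2$, and~\eqref{eq:env} gives $\E B=c(z,\kappa)$.
\end{proof}

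\noindent\textbf{Proof of Theorem~\ref{th:beta}}
\begin{proof}
The variable $T/(wL)$ has the law $\mathrm{Beta}(1,L)$, and $w=(z/\kappa)(1+1/L)$. Therefore
\[
\E T=\frac{wL}{L+1}=\frac z\kappa,\qquad \Var T=(\E T)^2\frac{L}{L+2}=\frac{z^2}{\kappa^2(1+2\kappa/\beta)}=\sigma^2 .
\]
The density $\varphi$ of $T$ is positive and continuous on $[0,wL)$. It satisfies $\Pr(T>t)=\rho(t)\varphi(t)$, where $\rho(t)=w-\kappa t/\beta$ is bounded on this interval. Also, by~\eqref{eq:foc},
\begin{equation}\label{eq:id}
wz-C(z)-\frac{z^2+\kappa^2\sigma^2}{2\beta}=\frac\kappa2\Big[\frac{z^2}{\kappa^2}-\sigma^2\Big(1+\frac{2\kappa}\beta\Big)\Big]=0 .
\end{equation}
If $b\le0$, the right side of~\eqref{eq:lb} is thus negative, and there is nothing to prove.

Let $b>0$ and write $X=x_0+T$. The function $U(x)+\beta x^2/2$ is a supremum of affine functions, so it is convex. It is finite almost everywhere on $(x_0,x_0+wL)$. Hence $U$ is finite and locally Lipschitz there, and~\eqref{eq:env} gives $U'=p$ almost everywhere. Since $U\ge0$, for $0<\epsilon<t<wL$,
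\[
U(x_0+t)\ge\int_\epsilon^tp(x_0+u)\,du .
\]
Because $\E p^2<\infty$, the integrand is integrable near $0$, and we may let $\epsilon\to0$. We now change the order of integration, as in the usual derivation of virtual values~\cite{my}. This is allowed because $\E[|p|\rho(T)]<\infty$, and it gives
\begin{equation}\label{eq:haz}
\E U(X)\ge\E[p\,\rho(T)] .
\end{equation}
By Lemma~\ref{lem:env}(i) and (ii),
\[
\E B\ge\E\Big[wp-\frac{\kappa Tp}{\beta}+\frac{p^2}{2\beta}\Big]
=wb-\frac{z^2+\kappa^2\sigma^2}{2\beta}+\frac{\E(p-\kappa T)^2}{2\beta}.
\]
With~\eqref{eq:id}, this is~\eqref{eq:lb} including the extra term. Taking $b=z$ and using Theorem~\ref{th:quad} gives $\mathcal C_{F_z}(z)=C(z)$.

For the exponential law, the same argument gives~\eqref{eq:haz} with $\rho\equiv\sigma$. Hence $\E B\ge\sigma\E p=\sigma b$ for $b>0$. The claim is trivial for $b\le0$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:two}}
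\begin{proof}
Let $z\ge z_c$ be the net effort in a best response. Write $y,y',\pi,\pi'$ for the values of the functions in~\eqref{eq:two} and their derivatives at $z$, and write $p$ for $p(y)$. Both $U(0)$ and $U(y)$ are finite. Define
\[
\omega(x)=U(x)-U(0)-x^2/2 .
\]
Since $\pi(b)y(b)^2=b^2+\sigma^2$, the customer's objective at any $b>0$ is
\[
U(0)+\sigma^2/2+\pi(b)\,\omega(y(b)).
\]
We have $z>\sigma$. The net effort $\sigma^2/z$ thus gives the same outcome $y$ with a smaller probability. Optimality of $z$ implies $\omega(y)\ge0$.

By~\eqref{eq:env}, $\omega(y+t)\ge\omega(y)+(p-y)t-(1+\beta)t^2/2$. Substituting $t=y(b)-y$ gives a smooth lower bound on the objective that is tight at $b=z$. This lower bound is also maximized at $z$, so
\[
\pi'\omega(y)+\pi y'(p-y)=0 .
\]
Here $\pi'/\pi=2\sigma^2/(z(z^2+\sigma^2))$ and $y/y'=z(z^2+\sigma^2)/(z^2-\sigma^2)$. Therefore
\[
y(p-y)=-\frac{2\sigma^2}{z^2-\sigma^2}\,\omega(y)\ge-\beta\,\omega(y),
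\]
where the last step uses $z\ge z_c$. Since $p^2\ge y^2+2y(p-y)$ and $U(0)\ge0$,
\[
\E B\ge\pi\Big[\frac{y^2}2+\omega(y)+\frac{p^2}{2\beta}\Big]\ge\frac{\pi y^2}{2}\Big(1+\frac1\beta\Big)=C(z)
\]
by~\eqref{eq:Clow}. Theorem~\ref{th:quad} gives the reverse inequality, and Theorem~\ref{th:beta} covers $z\le z_c$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:add}}
\begin{proof}
\textit{Proof of the lower bound:} Put $q=1-\sigma^2/z^2\in(0,1)$. Choose the noise so that, at the net effort $z$,
\[
\Pr(X=jqz)=q(1-q)^{j-1},\qquad j=1,2,\dots
\]
Then $\E X=z$ and $\Var X=(1-q)z^2=\sigma^2$. Lowering the net effort to $(1-q)z$ produces $X-qz$. This variable is $0$ with probability $q$, and otherwise has the law of $X$. If $z$ is a best response, then
\[
\E U(X)-z^2/2\ge(1-q)\E U(X)-(1-q)^2z^2/2 .
\]
So $\E U(X)\ge(2-q)z^2/2=(z^2+\sigma^2)/2$. Also $\E p^2\ge z^2$ by Lemma~\ref{lem:env}(ii). Hence $\E B\ge C(z)-\sigma^2/(2\beta)$. Finally, $z>z_c$ gives
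\[
\frac{\sigma^2}{2\beta\,C(z)}=\frac{\sigma^2}{(1+\beta)(z^2+\sigma^2)}\le\frac{\beta}{2(1+\beta)^2}\le\frac18 .
\]

For the strict upper bound, we describe the perturbations that improve the quadratic bonus. We then show that one exists for every $F$, and that the improvement is uniform.

\textit{Improving perturbations:} Let $w=z(1+1/\beta)$ and $X=z+e$, where $e$ has law $F\in\mathcal F$. Let $\mathcal G$ be the space of $C^2$ functions $g$ such that $g''$ has finite limits at $\pm\infty$. For $g\in\mathcal G$, define
\[
D(g)=\E\big[(w-X/\beta)g'(X)-g(X)\big]+g(0),\qquad
H_g(s)=2\int_0^1(1-u)\,\E g''(X+us)\,du .
\]
Both are linear in $g$ and vanish on affine functions. The function $H_g$ is continuous on $[-\infty,\infty]$, with $H_g(\pm\infty)=g''(\pm\infty)$. By Taylor's formula,
\begin{equation}\label{eq:tay}
\E\big[g(X+s)-g(X)-sg'(X)\big]=s^2H_g(s)/2 .
\end{equation}
We claim that if $H_g\ge0$, $|g''|\le K$ and $0<\epsilon\le1/(2K)$, then
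\begin{equation}\label{eq:imp}
\mathcal C_F(z)\le C(z)+\epsilon D(g)+\epsilon^2K^2\Big(z^2+\sigma^2+\frac{\sigma^2}{2\beta}\Big).
\end{equation}
To see this, subtract an affine function so that $g(0)=0$ and $\E g'(X)=0$. Then $g'(0)^2\le K^2(z^2+\sigma^2)$ and $\E[g'(X)^2]\le K^2\sigma^2$. Take
\[
U(x)=x^2/2-\epsilon g(x)+\epsilon^2g'(0)^2 .
\]
We have $U''\ge1/2$, so $U$ is convex and $U(x)\ge(x/2-\epsilon g'(0))^2\ge0$. By Lemma~\ref{lem:env}(iii), $U$ arises from a bonus. By~\eqref{eq:tay}, changing the net effort from $z$ to $z+s$ changes the customer's objective by $-\epsilon s^2H_g(s)/2\le0$. So $z$ is a best response. Expanding $\E[U(X)+U'(X)^2/(2\beta)]$ proves~\eqref{eq:imp}.

We will use one function twice. Let $g_0(0)=g_0'(0)=0$ and $g_0''(x)=\min\{1,\operatorname{dist}(x,[0,\beta w])\}$. This function is convex and nonnegative, vanishes exactly on $[0,\beta w]$, and grows quadratically. Since $(w-x/\beta)g_0'(x)\le0$ for all $x$,
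\begin{equation}\label{eq:g0}
H_{g_0}\ge0,\qquad D(g_0)\le-\E g_0(X).
\end{equation}

\textit{Existence for each $F$:} We show that some $g\in\mathcal G$ has $H_g\ge0$ and $D(g)<0$. Suppose not. Then $H_g\mapsto D(g)$ is a well-defined positive linear functional on a subspace of $C([-\infty,\infty])$. The subspace contains $H_{x^2/2}=1$. By the Hahn--Banach and Riesz representation theorems, there is a finite positive measure $\nu$ on $[-\infty,\infty]$ with
\begin{equation}\label{eq:nu}
D(g)=\int H_g\,d\nu\qquad\text{for all } g\in\mathcal G .
\end{equation}
This step follows the classical representation of operators with a maximum principle~\cite{cour}. The total mass of $\nu$ is $D(x^2/2)=(z^2-z_c^2)/2>0$.

By~\eqref{eq:g0}, $X\in[0,\beta w]$ almost surely. Let $m\ge0$ be the least point of the support of $X$. Since $\sigma>0$, we have $m<z$.

For $\theta>0$, let $g_\theta\in\mathcal G$ equal $e^{\theta x}$ for $x\le\beta w$ and have constant second derivative for $x\ge\beta w$. Then $g_\theta''$ is positive and nondecreasing. So $H_{g_\theta}\ge0$ everywhere, and $H_{g_\theta}\ge\theta^2\E e^{\theta X}$ on $[0,\infty]$. On the other hand, $X\ge0$ gives $D(g_\theta)\le w\theta\,\E e^{\theta X}$. Hence $\nu([0,\infty])\le w/\theta$ for all $\theta$, and $\nu$ is carried by $[-\infty,0)$.

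Next take $g(x)=x^2(m-x)_+^4/(1+x^4)$. This function lies in $\mathcal G$, is nonnegative, and vanishes exactly on $\{0\}\cup[m,\infty)$. We have $D(g)=0$ and $H_g(-\infty)=2$. For finite $s<0$, we have $H_g(s)=2\E g(X+s)/s^2\ge0$. Since $m$ is in the support of $X$, this is positive unless $m+s=0$. By~\eqref{eq:nu}, $\nu$ is therefore a point mass at $-m$, with $m>0$, and $\E g(X-m)=0$. The last equality gives $X\in\{m\}\cup[2m,\infty)$ almost surely. Thus $\Pr(X=m)>0$.

Put $\lambda=2\nu(\{-m\})/m^2>0$. By~\eqref{eq:tay} and~\eqref{eq:nu}, for every $g\in\mathcal G$,
\begin{equation}\label{eq:del}
\E\big[(w-\lambda m-X/\beta)g'(X)\big]=(1-\lambda)\E g(X)+\lambda\E g(X-m)-g(0).
\end{equation}
Take $g(x)=\epsilon\chi((x-m)/\epsilon)$, where $\chi$ is smooth with compact support and $\chi'(0)=1$. As $\epsilon\to0$, the right side tends to $0$ and the left side tends to $(w-\lambda m-m/\beta)\Pr(X=m)$. Hence $w-\lambda m=m/\beta$.

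Finally, take $g=g_\theta$ in~\eqref{eq:del}. The right side is at least $-\lambda\E e^{\theta X}$. Since $X$ and $e^{\theta X}$ have nonnegative covariance, the left side is
\[
-\frac\theta\beta\,\E\big[(X-m)e^{\theta X}\big]\le-\frac\theta\beta\,(z-m)\,\E e^{\theta X}.
\]
So $\theta(z-m)\le\lambda\beta$ for all $\theta>0$, which is a contradiction.

\textit{Uniformity in $F$:} Suppose that $\mathcal C_{F_n}(z)\to C(z)$. Write $X_n$, $D_n$ and $H^n_g$ for the objects defined by $F_n$. Since $\epsilon$ in~\eqref{eq:imp} can be arbitrarily small,
\begin{equation}\label{eq:lim}
\liminf_nD_n(g)\ge0\qquad\text{whenever $H_g^n\ge0$ for all large $n$.}
\end{equation}
With~\eqref{eq:g0}, this gives $\E g_0(X_n)\to0$. Since $g_0$ grows quadratically, the variables $X_n^2$ are uniformly integrable. Along a subsequence, $X_n$ thus converges in law to some $X$ with mean $z$ and variance $\sigma^2$.

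For this $X$, choose $g$ with $H_g\ge0$ and $D(g)<0$. After adding a small multiple of $x^2$, we may assume that $\inf H_g>0$ and $D(g)<0$. The translates of $g''$ are uniformly bounded and uniformly equicontinuous, so $H_g^n\to H_g$ uniformly. The integrand in $D$ is continuous with at most quadratic growth, so $D_n(g)\to D(g)<0$. This contradicts~\eqref{eq:lim}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:free}}
\begin{proof}
Theorem~\ref{th:quad}, or the zero bonus if $v\le\sigma$, shows that $G(v)$ can be guaranteed. Since $G(v)\ge0$, it remains to show that a guarantee $\gamma>0$ satisfies $\gamma\le G(v)$. We consider the noise laws that are best for the customer, and support a concave envelope there. This adapts the argument used for known means in~\cite{zuo}, which has a precursor in~\cite{car}. The additional work is to control the falsification and the curvature.

For each $F$, fix a best response with net effort $b$ and gain at least $\gamma$. Then
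\[
b^2/2\le\E U(X)\le\E B\le vb-\gamma .
\]
So $\gamma/v\le b\le2v$, and the customer's objective is at most $v^2/2$. Let $S<\infty$ be the supremum of her optimal objective over $F\in\mathcal F$. Choose laws $F_n$ whose best responses $(z_n,X_n,p_n)$ satisfy
\[
z_n\to z>0,\qquad \E U(X_n)\to S+z^2/2 .
\]

On the convex set $\{(b,\tau):\tau\ge b^2\}$, define
\[
\Psi(b,\tau)=\sup\{\E U(Y):\ \E Y=b,\ \E Y^2=\tau\}.
\]
Mixing laws shows that $\Psi$ is concave. It is nonnegative, and by the definition of $S$,
\begin{equation}\label{eq:psi}
\Psi(b,b^2+\sigma^2)\le S+b^2/2\qquad\text{for all } b\ge0 .
\end{equation}
A nonnegative concave function that is finite at an interior point is finite everywhere. So $\Psi$ is continuous and has a supergradient at every interior point. Since $\E U(X_n)\le\Psi(z_n,z_n^2+\sigma^2)$, equality holds in~\eqref{eq:psi} at $b=z$.

Take an affine function that supports $\Psi$ at $(z,z^2+\sigma^2)$, and evaluate it at $(x,x^2)$. Since $\Psi(x,x^2)=U(x)$, we obtain a polynomial $Q$ of degree at most two, with constant second derivative $\kappa$, such that
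\[
Q\ge U\ge0,\qquad \lim_n\E Q(X_n)=Q(z)+\kappa\sigma^2/2=S+z^2/2 .
\]
In particular, $\kappa\ge0$ and $\E[(Q-U)(X_n)]\to0$. By~\eqref{eq:env}, for all $t$,
\[
(Q-U)(X_n)\ge\big(p_n-Q'(X_n)\big)t-(\kappa+\beta)t^2/2 .
\]
Maximizing over $t$ gives $(p_n-Q'(X_n))^2\le2(\kappa+\beta)(Q-U)(X_n)$. Hence $\E(p_n-Q'(X_n))^2\to0$. Since $\E p_n=z_n$, it follows that $Q'(z)=z$ and
\begin{equation}\label{eq:pay}
\lim_n\E B=S+\frac{z^2}2+\frac{z^2+\kappa^2\sigma^2}{2\beta},
\end{equation}
where the $n$-th expectation is taken under the $n$-th best response. From $Q\ge0$ and $Q'(z)=z>0$, we get $\kappa>0$ and $Q(z)\ge z^2/(2\kappa)$. Thus
\begin{equation}\label{eq:rent}
2S+z^2\ge z^2/\kappa+\kappa\sigma^2 .
\end{equation}
If $\kappa\le1$, the limit~\eqref{eq:pay} is therefore at least $c(z,\kappa)\ge C(z)$.

If $\kappa>1$, we claim that $S\ge\sigma^2/2$. For $z\le\sigma$, this follows from~\eqref{eq:rent}, because
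\[
z^2/\kappa+\kappa\sigma^2-z^2-\sigma^2=(\kappa-1)(\sigma^2-z^2/\kappa)\ge0 .
\]
For $z>\sigma$, put $\theta=\sigma^2/z^2<1$. Then $\theta\,(z,z^2+\sigma^2)=(\theta z,\theta^2z^2+\sigma^2)$. Concavity, $\Psi(0,0)\ge0$ and~\eqref{eq:psi} give
\[
S+\theta^2z^2/2\ge\theta\,(S+z^2/2).
\]
So $S\ge\theta z^2/2=\sigma^2/2$, as claimed. The limit~\eqref{eq:pay} is then at least $c(z,1)\ge C(z)$.

In both cases, $\gamma\le vz-C(z)\le G(v)$.

For the last statement, note that every $F\in\mathcal F$ is a weak limit of laws in $\mathcal F$ with densities. The function $U$ is nonnegative and lower semicontinuous. Hence~\eqref{eq:psi} still holds when $S$ is the supremum over laws with densities, and the rest of the proof is unchanged.
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:conc}}
\begin{proof}
The gain is nonpositive if the net effort $b$ is nonpositive, so let $b>0$. An optimal report satisfies $p=B'(r)$. If $x_1<x_2$ and $p(x_1)<p(x_2)$, then $r(x_1)<r(x_2)$, which contradicts concavity. So $p$ is nonincreasing in $T$, and
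\[
\E(p-\kappa T)^2\ge\Var(p-\kappa T)\ge\kappa^2\sigma^2 .
\]
By~\eqref{eq:id}, $G(v)=(z^2+\kappa^2\sigma^2)/(2\beta)$. Theorem~\ref{th:beta} with $w=v$ then bounds the gain by $z^2/(2\beta)$. The stated factor follows from~\eqref{eq:foc}, and $\kappa\to0$ as $\sigma\uparrow v$.
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:uns}}
\begin{proof}
The first claim follows from Theorem~\ref{th:quad}, with zero bonuses if $\sigma\ge1$. For the second, use $F_0$ if $\sigma\ge1$. Otherwise use $F_z$, where $z$ is the maximizer in~\eqref{eq:G} for $v=1$. In both cases, Theorem~\ref{th:beta} gives $\E B_i\ge a_i-\alpha_i-G(1)$ for each $i$. Hence
\[
\E\Pi\le\sum_i(a_i-\E B_i)\le NG(1)+\sum_i\alpha_i<NG(1)+1 .\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:spec}}
\begin{proof}
If the target is met, the net efforts add up to more than $\Gamma-1=Nz$. Summing~\eqref{eq:lb} gives $\sum_i\E B_i\ge NC(z)$, and the expected share payments $\alpha_ia_i$ are nonnegative.

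Conversely, give each customer a share $\alpha<1/N$. Use~\eqref{eq:B} with the net effort $\Gamma/N-\alpha$ and the curvature $\kappa$ that is optimal for $z$. The expected total payment is $\alpha\Gamma+Nc(\Gamma/N-\alpha,\kappa)$. It tends to $\Gamma/N+NC(z)$ as $\alpha\uparrow1/N$. The limit in $N$ follows from~\eqref{eq:small}.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{pro:h}}
\begin{proof}
Use the quadratic bonus in~\eqref{eq:B} with $k=a-z/\kappa$. The customer's objective $\kappa[(b-k)^2+\sigma^2]/2-h(b)$ is concave and is stationary at $b=a$. The expected bonus is $c(z,\kappa)$ under every technology.

For the lower bound, define $F_z$ by the formula in Theorem~\ref{th:beta}. The proof of Lemma~\ref{lem:env}(ii) now gives $\E p=h'(a)=z$. The proof of Theorem~\ref{th:beta} uses the effort cost only through $\E p$, and~\eqref{eq:id} holds with $c(z,\kappa)$ in place of $C(z)$. Hence $\E B\ge c(z,\kappa)$.
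\end{proof}

\begin{thebibliography}{99}
\bibitem{gg} D.~Ghavidel Dobakhshari and V.~Gupta, ``A contract design approach for phantom demand response,'' arXiv:1611.09788, 2016.
\bibitem{lw} J.~M. Lacker and J.~A. Weinberg, ``Optimal contracts under costly state falsification,'' \emph{Journal of Political Economy}, vol.~97, 1989.
\bibitem{mr} G.~Maggi and A.~Rodr\'iguez-Clare, ``Costly distortion of information in agency problems,'' \emph{RAND Journal of Economics}, vol.~26, 1995.
\bibitem{cs} K.~J. Crocker and J.~Slemrod, ``The economics of earnings manipulation and managerial compensation,'' \emph{RAND Journal of Economics}, vol.~38, 2007.
\bibitem{lau} J.-G. Lauzier, ``Ex-post moral hazard and manipulation-proof contracts,'' arXiv:2112.06811, 2021.
\bibitem{bgm} A.~Beyer, I.~Guttman, and I.~Marinovic, ``Optimal contracts with performance manipulation,'' \emph{Journal of Accounting Research}, vol.~52, 2014.
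\bibitem{oyer} P.~Oyer, ``A theory of sales quotas with limited liability and rent sharing,'' \emph{Journal of Labor Economics}, vol.~18, 2000.
\bibitem{jiang} H.~Jiang, ``An implementation relaxation approach to principal-agent problems,'' arXiv:2509.14766, 2025.
\bibitem{mut} D.~Muthirayan, D.~Kalathil, K.~Poolla, and P.~Varaiya, ``Mechanism design for demand response programs,'' arXiv:1712.07742, 2017.
\bibitem{car} G.~Carroll, ``Robustness and linear contracts,'' \emph{American Economic Review}, vol.~105, 2015.
\bibitem{drt} P.~D\"utting, T.~Roughgarden, and I.~Talgam-Cohen, ``Simple versus optimal contracts,'' in \emph{Proc. ACM Conference on Economics and Computation}, 2019.
\bibitem{zuo} S.~Zuo, ``Distributional robustness of linear contracts,'' arXiv:2604.24732, 2026.
\bibitem{yk} Y.~Yu and X.~Kong, ``Robust contract designs: Linear contracts and moral hazard,'' \emph{Operations Research}, vol.~68, 2020.
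\bibitem{cm} G.~Carroll and D.~Meng, ``Robust contracting with additive noise,'' \emph{Journal of Economic Theory}, vol.~166, 2016.
\bibitem{lk} Z.~Li and S.~N. Kirshner, ``Salesforce compensation and two-sided ambiguity: Robust moral hazard with moment information,'' \emph{Production and Operations Management}, vol.~30, 2021.
\bibitem{carr} V.~Carrasco, V.~Farinha Luz, N.~Kos, M.~Messner, P.~Monteiro, and H.~Moreira, ``Optimal selling mechanisms under moment conditions,'' \emph{Journal of Economic Theory}, vol.~177, 2018.
\bibitem{my} R.~B. Myerson, ``Optimal auction design,'' \emph{Mathematics of Operations Research}, vol.~6, 1981.
\bibitem{cour} P.~Courr\`ege, ``Sur la forme int\'egro-diff\'erentielle des op\'erateurs de $C_k^\infty$ dans $C$ satisfaisant au principe du maximum,'' \emph{S\'eminaire Brelot--Choquet--Deny}, vol.~10, 1965--66.
\end{thebibliography}

\end{document}
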